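# Selection and Technological Bias Together: A Classification of Exactly Identified Difference-in-Differences Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two clusters can differ because they attract different units (selection) and because they turn the same units into different outcomes (technology). I determine how much of both biases one pretreatment period can remove. Outcomes are continuous with full support, technology is monotone, selection operates on ranks, and neither bias changes over time. I classify all models that fit arbitrary pretreatment distributions for three clusters, identify the counterfactual distribution, and make it continuous in the data. With one stratum there are six types. Two give the formulas of Athey and Imbens and of Arkhangelsky. In the other four, one bias is a location or location-scale change and the other is unrestricted except at one or two anchor points. With finitely many strata and arbitrary restrictions across them, every such model is recursive and has a stratum in which one bias has at most two parameters. The same list contains every continuous, everywhere-defined prediction rule that is consistent across periods and clusters and carries improvements in the control cluster over to the treated one.

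**Keywords:** Treatment effects; Difference-in-differences; Changes-in-changes; Selection bias; Transformation groups

## 1 Introduction

This paper asks how much of the gap between two clusters can be removed with one pretreatment period when the clusters differ both in their members and in what they do to those members.

Take two hospitals, one of which adopts a new protocol. Before the change, its recovery scores are already higher. It may admit healthier patients, or it may treat the same patients better. The two explanations lead to different counterfactuals. The changes-in-changes model of Athey and Imbens [2006] attributes the whole gap to selection. Arkhangelsky [2017] attributes it to technology, after selection has been handled by randomization, covariates or an instrument. In its basic form, his formula is the one Athey and Imbens obtain by exchanging the roles of groups and periods. Most applications involve some of each bias, so one would like to know which models lie between these two.

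I give the complete list under three requirements. The model must fit any pretreatment distributions of three clusters, it must identify the counterfactual, and the counterfactual must depend continuously on the data. Both formulas above meet these requirements. I show that exactly four other types do. In each, one bias is a location or location-scale change on a known scale, and the other is arbitrary except that it vanishes at one or two known points. No such model gives three or more parameters to both biases.

One might hope to do better with several subgroups or outcomes, by tying their biases together. The main theorem therefore covers any finite number of strata, with arbitrary restrictions across them. Both biases can then be nonparametric in some strata. However, the model must be recursive, and in at least one stratum one bias must be absent, a location change, or a location-scale change. Within this class, some restriction as strong as Arkhangelsky's treatment of selection, up to two parameters, is unavoidable on one side or the other.

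The split into selection and technology is itself forced by elementary properties of a prediction rule. Consider any continuous rule that is defined for all data, does not depend on the choice of base period or intermediate cluster, and predicts an improvement for the treated cluster whenever the control improves. I prove that it comes from one of the listed models.

Earlier work mostly studies particular restrictions. Ghanem et al. [2023] obtain the changes-in-changes formula from stable dependence between ranks and group membership, which is the notion of selection used here. Roth and Sant'Anna [2023] characterize when parallel trends is insensitive to functional form, and Fernández-Val et al. [2024] impose parallel trends on transformed distribution functions. These last two restrictions do not return a distribution for all data. Akbari and Kiyavash [2024] use a second stratum to relax changes-in-changes. Recovering a group's latent location and scale from invariant thresholds is familiar in psychometrics [Millsap and Yun-Tein, 2004], and two of the mixed types use that idea.

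The closest mathematical result is that of Darnel et al. [1995]. They show that composition and reversed composition are the only lattice-ordered group operations, with the usual identity, on the increasing bijections of the line. Their setting requires order preservation on both sides and yields only the two pure types. The proof here builds a notion of dimension for groups acting on several lines. The use of connected point stabilizers follows the strategy of Giblin and Markovic [2006] for circle groups. I obtain connectedness from the mountain-climbing argument (see Keleti [1993]).

**Notation**

For an open interval $I$, $\mathrm{Homeo}(I)$ is the group of its increasing homeomorphisms. It is a Polish group under pointwise convergence, which coincides with locally uniform convergence. $I^{(a)}$ is the space of $a$-element subsets of $I$, identified with increasing $a$-tuples.

Given an increasing homeomorphism $\psi:I\to\mathbb R$, the maps $\psi^{-1}\circ(\alpha+\beta\psi)$ with $\alpha\in\mathbb R$ and $\beta>0$ form a *location-scale group*. Those with $\beta=1$ form a *location group*. An action is *simply transitive* if exactly one group element takes any given point to any other.

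I use four classical results.

**Fact 1** [Effros, 1965]. *If a Polish group acts continuously and transitively on a Polish space, then every orbit map $h\mapsto hx$ is open.*

**Fact 2** [Kuratowski, 1968, §50]. *In a locally connected, completely metrizable space, connected open sets are path connected.*

**Fact 3** [Montgomery and Zippin, 1955]. *A topological group homeomorphic to $\mathbb R^d$ is a Lie group.*

**Fact 4** (Lie; see Ghys [2001, §4.1]). *A connected Lie group acting continuously and transitively on an open interval acts, up to conjugacy, as a location group, as a location-scale group, or as the universal cover of $PSL_2(\mathbb R)$ on the universal cover of the projective line.*

## 2 Model

### 2.1 Setup

There are two periods $t=1,2$, clusters $c$, and strata $s=1,\dots,S$. A stratum is a covariate cell, or an outcome variable of which only the marginal distribution is used. Cluster 1 is treated in period 2, and cluster 2 is the control.

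Let $\mathcal F$ be the set of continuous, strictly increasing distribution functions on $\mathbb R$, with the sup-norm. Put $\mathcal X=\mathcal F^S$. This space is Polish and convex.

In stratum $s$ and period $t$, a scalar unobservable $\nu$ has an unrestricted distribution function $M_{ts}\in\mathcal F$. The untreated outcome in cluster $c$ is $h_{cs}(\nu)$, where $h_{cs}\in\mathrm{Homeo}(\mathbb R)$. Among members of the cluster, the rank $M_{ts}(\nu)$ has distribution function $k_{cs}\in\mathrm{Homeo}((0,1))$. Untreated outcomes therefore have the distribution function
$$F_{cts}=k_{cs}\circ M_{ts}\circ h_{cs}^{-1}. \tag{2.1}$$

Each stratum has two *lines*: an outcome line $\mathbb R$ and a rank line $(0,1)$. Let $L$ be the disjoint union of the $2S$ lines, and let $\mathbb G$ be the product of their homeomorphism groups. An element $g=(\gamma_s,\kappa_s)_{s\le S}$ of $\mathbb G$ acts on $L$. It also acts continuously on $\mathcal X$ by moving graphs:
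$$(gF)_s=\kappa_s\circ F_s\circ\gamma_s^{-1}.$$
The second action is faithful, because every point $(y,p)$ is the only intersection of some two graphs.

Call $b_c=(h_{cs},k_{cs})_s$ the *type* of cluster $c$. Equation (2.1) reads $F_{ct}=b_cM_t$, so
$$F_{1t}=nF_{2t},\qquad n=b_1b_2^{-1}.$$
The components $\gamma_s$ of the *gap* $n$ are the technological biases, and the components $\kappa_s$ are the selection biases.

A *model* is any set $\mathcal B\subseteq\mathbb G$ of admissible types. Its predictions depend only on its set of gaps
$$N=\{b\,b'^{-1}:b,b'\in\mathcal B\}.$$
I write $F=F_{21}$, $G=F_{11}$ and $F'=F_{22}$ for the observed untreated distributions. The counterfactual is $nF'$, where $n\in N$ solves $nF=G$.

**Assumption 2.1** (Fit). *For any $F^1,F^2,F^3\in\mathcal X$ there are $M\in\mathcal X$ and $b_1,b_2,b_3\in\mathcal B$ with $F^i=b_iM$.*

**Assumption 2.2** (Identification). *If $n,n'\in N$ agree at one $F\in\mathcal X$, then they agree at every $F'\in\mathcal X$.*

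**Assumption 2.3** (Continuity). *The counterfactual is a continuous function of $(F,G,F')$.*

The first assumption says that one period of data on three clusters cannot reject the model. The third guarantees that plugging in uniformly consistent estimates from $\mathcal X$ gives a consistent estimator.

Call a subgroup of $\mathbb G$ *exact* if it is closed and acts simply transitively on $\mathcal X$.

**Lemma 2.1** (Gaps form a group). *Under Assumptions 2.1–2.3, $N$ is an exact group. Conversely, if $N$ is exact, then $\mathcal B=N$ satisfies the three assumptions, and $n\mapsto nF$ is a homeomorphism from $N$ onto $\mathcal X$ for every $F$.*

*Proof.* By Assumption 2.2 and faithfulness, a gap is determined by its value at one point of $\mathcal X$. The set $N$ contains the identity and is closed under inverses. Given $n,n'\in N$, apply Assumption 2.1 to $F$, $nF$ and $n'nF$. Then $n=b_2b_1^{-1}$ and $n'=b_3b_2^{-1}$, so $n'n=b_3b_1^{-1}\in N$. The same assumption gives transitivity.

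Suppose $n_j\in N$ and $n_j\to g\in\mathbb G$. Let $n\in N$ solve $nF=gF$. Assumption 2.3 gives $n_jF'\to nF'$ for all $F'$. Hence $g=n$, and $N$ is closed. The converse follows from Fact 1. ∎

### 2.2 Identification: one stratum

The following groups are exact when $S=1$. In both examples $a\in\{0,1,2\}$. The "parametric group" is trivial if $a=0$, a location group if $a=1$, and a location-scale group if $a=2$.

**Example 2.1** (Flexible technology). Fix outcome levels $y_1,\dots,y_a$. Let $\gamma$ be any increasing homeomorphism fixing them, and let $\kappa$ range over a parametric group on $(0,1)$. The equation $\kappa\circ F\circ\gamma^{-1}=G$ has the unique solution given by
$$\psi(G(y_i))=\alpha+\beta\,\psi(F(y_i))\quad(i\le a),\qquad \gamma=G^{-1}\circ\kappa\circ F .$$
For $a=0$ the counterfactual is $F'\circ F^{-1}\circ G$, as in Arkhangelsky [2017].

**Example 2.2** (Flexible selection). Fix ranks $p_1,\dots,p_a$. Let $\kappa$ be any increasing homeomorphism fixing them, and let $\gamma$ range over a parametric group on $\mathbb R$. The unique solution is given by
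$$\psi(G^{-1}(p_i))=\alpha+\beta\,\psi(F^{-1}(p_i))\quad(i\le a),\qquad \kappa=G\circ\gamma\circ F^{-1}.$$
For $a=0$ the counterfactual is $G\circ F^{-1}\circ F'$, the changes-in-changes formula.

### 2.3 Identification: several strata

**Example 2.3** (A benchmark stratum). Let $S=2$. Suppose that stratum 1 has no selection bias and that both strata share the same technological bias $\gamma$. Then $\gamma=G_1^{-1}\circ F_1$ and $\kappa_2=G_2\circ\gamma\circ F_2^{-1}$. Both biases are unrestricted in stratum 2.

The general construction combines this device with anchors.

**Definition 1.** A group $N\subseteq\mathbb G$ is *recursive* if, for some numbering of the strata, it has the following form.

1. In each stratum, one line is the *source* $A_s$ and the other is the *residual* $B_s$. The residual line carries a finite, possibly empty, set of *anchors*. They cut it into open intervals called *pieces*.

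2. Each source line contains a family of disjoint open intervals called *copies*. The family may be empty or infinite. Each copy is the image of a piece of an earlier stratum under a specified homeomorphism $\tau$, increasing or decreasing. Let $D$ be the group that acts on each piece by an arbitrary increasing homeomorphism $f$, acts on each copy of that piece by $\tau f\tau^{-1}$, and fixes all other points.

3. Call $s'$ a *child* of $s$ if $A_{s'}$ contains a copy of a piece of $B_s$. Let $a_s$ be the number of anchors in $s$ and its descendants, and call $s$ *pinned* if $a_s>0$. The source of a pinned stratum must either be a single copy or contain no copy. In the second case the stratum is a *root*. No piece has copies in the sources of two pinned strata.

4. $N=PD$, where $P\subseteq\mathbb G$ is a closed subgroup that fixes all residual lines and copies pointwise and acts simply transitively on
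$$\mathcal C=\prod_{s\text{ a root}}A_s^{(a_s)}.$$

If there are no anchors, then $\mathcal C$ is a point and $P$ is trivial. Each stratum then inherits one bias from earlier strata and solves for the other. In general, the anchors first determine the parameter in $P$.

**Lemma 2.2** (Solving stratum by stratum). *Under conditions 1–3, $D$ acts freely on $\mathcal X$, and its orbits are the fibers of a surjection $q:\mathcal X\to\mathcal C$. Moreover, $q(pF)=p\,q(F)$ for every $p\in\mathbb G$ that fixes the residual lines and copies pointwise.*

*Proof.* Regard $F_s$ as a homeomorphism $A_s\to B_s$, inverting it if necessary. Define *marks* in the pinned strata, starting from the last one. The marks in $B_s$ are its anchors, together with the points that correspond under $\tau$ to marks in the sources of its pinned children. The marks in $A_s$ are their preimages under $F_s$.

By condition 3, each line of $s$ has $a_s$ marks, and the number of marks in each piece does not depend on $F$. Let $q(F)$ record the marks in the sources of the roots. We can choose $F_s$ at a root to put these marks anywhere, so $q$ is onto. If $g\in D$ or $g=p$, the marks of $gF$ are the images under $g$ of the marks of $F$. Thus $q$ is $D$-invariant and commutes with $p$.

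Suppose $q(F)=q(G)$. We solve $dF=G$ for $d\in D$ in increasing order of strata. At stratum $s$, the map $d$ is already known on $A_s$, and the equation forces $d=G_s\circ d\circ F_s^{-1}$ on $B_s$. It remains to check that this map fixes the anchors, which matters only if $s$ is pinned.

Assume inductively that $d$ takes the $F$-marks in $A_s$ to the $G$-marks. At a root this holds because $q(F)=q(G)$. Then $d$ does the same in $B_s$, preserving their order. The anchors occupy the same positions in both ordered lists. So $d$ fixes them and matches the marks within each piece. This is the induction hypothesis for the pinned children. ∎

**Proposition 2.1** (Identification in recursive models). *Every recursive group is exact.*

*Proof.* The groups $P$ and $D$ commute because they move disjoint sets. Lemma 2.2 and condition 4 give simple transitivity. If $p_jd_j\to g$ in $\mathbb G$, the restrictions to the residual lines show that $d_j$ converges to some $d\in D$. Hence $p_j\to gd^{-1}\in P$, and $N$ is closed. ∎

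### 2.4 The classification

**Theorem 2.1** (Classification). *Every exact group is recursive. On the source of each root, $P$ acts as a location group with $a_s=1$, or as a location-scale group with $a_s\le2$. Consequently, for every model satisfying Assumptions 2.1–2.3:*

*(a) in at least one stratum, one of the two biases is absent or ranges over a location or location-scale group;*

*(b) if $S=1$, the set of gaps is one of the six types in Examples 2.1 and 2.2.*

**Remark 2.1.** The bound of two parameters depends on working with all of $\mathcal F$ and the sup-norm. On twice continuously differentiable distribution functions with positive densities, one can let $\kappa$ range over the three-parameter group in Fact 4 and require $\gamma$ to agree with the identity to second order at one point. The resulting counterfactual depends on derivatives of densities at that point.

The next two sections prove the theorem.

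## 3 Degrees of freedom

Throughout this section, $H$ is a closed, connected and locally connected subgroup of $\mathbb G$. By Lemma 2.1, exact groups have these properties. For finite $Z\subseteq L$, let $H_Z$ be the subgroup fixing each point of $Z$.

### 3.1 Rank

**Lemma 3.1** (Connected stabilizers). *Every $H_Z$ is connected and locally connected.*

*Proof.* By induction it suffices to treat one point $x$. Let $c:[0,1]\to H$ be a path with endpoints in $H_x$, and let $C$ be its image. I claim that the endpoints lie in a connected subset of $H_x\cap CC^{-1}C$.

Put $\varphi(t)=c(t)x$ and $T=\{t:\varphi(t)=x\}$. Let $(a,b)$ be a component of $[0,1]\setminus T$. Say $\varphi>x$ on it, the other case being symmetric, and let $m$ maximize $\varphi$ there.

On $[a,m]\times[m,b]$, the function $\varphi(t)-\varphi(t')$ is nonpositive on the sides $t=a$ and $t'=m$. It is nonnegative on the other two sides. Its zero set therefore contains a connected set $E$ joining the corners $(a,b)$ and $(m,m)$. Otherwise the two boundary arcs between these corners could be joined by a path avoiding the zero set, along which the function would change sign.

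The set
$$\{c(a)c(t)^{-1}c(t'):(t,t')\in E\}$$
is connected, lies in $H_x$, and contains $c(a)$ and $c(b)$. Take the union of $c(T)$ and these sets over all components. A continuous $\{0,1\}$-valued function on the union induces a locally constant function on $T$ with equal values at the two ends of every gap. Such a function is constant. The union is therefore connected, which proves the claim.

By Fact 2, $H$ is path connected, so $H_x$ is connected. Given a neighborhood $W$ of the identity, choose a path-connected neighborhood $V$ with $VV^{-1}V\subseteq W$. The claim puts $V\cap H_x$ inside one component of $W\cap H_x$. By translation, components of open subsets of $H_x$ are open. ∎

Each orbit of $H_Z$ in $L$ is connected and homogeneous, so it is a point or an open interval. Let $\mathrm{cl}(Z)$ be the set of points fixed by $H_Z$. Thus $x\in\mathrm{cl}(Z)$ means that the values of a gap on $Z$ determine its value at $x$.

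**Lemma 3.2** (Exchange). *If $x'\in\mathrm{cl}(Z\cup\{x\})\setminus\mathrm{cl}(Z)$, then $hx\mapsto hx'$, for $h\in H_Z$, is a homeomorphism between the two orbits. In particular, $x\in\mathrm{cl}(Z\cup\{x'\})$.*

*Proof.* Both orbits are open intervals. The map is well defined, and it is continuous by Fact 1. Its fibers are translates of the orbit of $x$ under $H_{Z\cup\{x'\}}$. There are uncountably many disjoint fibers, so they cannot be open intervals. Hence they are points. ∎

The operator $\mathrm{cl}$ therefore defines an $H$-invariant matroid on $L$, and I use the usual terms.

- A set is *independent over $Z$* if none of its points lies in the closure of $Z$ and finitely many of its other points.
- The *rank* of a set is the size of a maximal independent subset.
- A *circuit* is a minimal dependent set. If two distinct circuits share a point, their union without that point contains a circuit.

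Rank is the dimension of an orbit, in the following sense.

**Corollary 3.1** (Open orbits). *If $x_1,\dots,x_m$ are independent over $Z$, then $h\mapsto(hx_1,\dots,hx_m)$ is an open map from $H_Z$ to $L^m$. For $x'\in\mathrm{cl}(Z\cup\{x_1,\dots,x_m\})$, the point $hx'$ is a continuous function of $(hx_1,\dots,hx_m)$.*

*Proof.* Use induction on $m$. The fiber of the orbit over $(x_1,\dots,x_{m-1})$ is an open interval, so it contains some $[x^-,x^+]$ with $x^-<x_m<x^+$. For $h$ near the identity, the fiber over $(hx_1,\dots,hx_{m-1})$ contains $[hx^-,hx^+]$, and hence a fixed neighborhood of $x_m$. By induction, these base points fill a neighborhood. The orbit is thus open, and Fact 1 applies. The second statement follows from openness. ∎

In particular, if all $m$-element subsets of an interval $I$ are independent over $Z$, then the connected set $I^{(m)}$ lies in a single orbit of $H_Z$.

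### 3.2 Flexible intervals

Call an open interval *flexible* if it is an independent set. A bias is nonparametric on such an interval: its values at any finite number of points can be varied freely.

Call two points that are not fixed by $H$ *twins* if each lies in the closure of the other. This is an equivalence relation. By Lemma 3.2, the orbits of twins are related by an equivariant homeomorphism. I call such orbits *linked*.

**Lemma 3.3** (Dichotomy). *An open orbit $O$ is either flexible or contains an infinite set of finite rank.*

*Proof.* Suppose the smallest circuit in $O$ has $m+1$ points. Then $m\ge1$, and $H$ is transitive on $O^{(m)}$. Move the first $m$ points of the circuit to any $m$-element subset of $O$. This shows that the closure of that subset contains a point of $O$ to the right of it. Iterating gives an infinite sequence of rank $m$. ∎

**Lemma 3.4** (Localization). *Let $I$ be flexible and $f\in\mathrm{Homeo}(I)$. Then $H$ contains an element that equals $f$ on $I$ and fixes every point with no twin in $I$.*

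*Proof. Step 1.* I show that $I$ is independent over every finite set $Z$ whose points have no twins in $I$. Take a minimal counterexample $Z$. It is nonempty and independent, and $Z\cup W$ is a circuit for some nonempty $W\subseteq I$. Fix $z\in Z$ and put $Z'=Z\setminus\{z\}$.

Suppose $|W|\ge2$. Then no point of $W$ lies in $\mathrm{cl}(Z)$, so some $h\in H_Z$ near the identity has $hW\subseteq I$ and $hW\ne W$. Eliminating $z$ from the circuits $Z\cup W$ and $Z\cup hW$ makes $I$ dependent over $Z'$. This contradicts minimality, so $W=\{w\}$.

Since $z$ is not a twin of $w$, there is a point $z'\in Z'$. Put $Z''=Z'\setminus\{z'\}$. The interval $I$ is independent over $Z'$, so it lies in the $H_{Z'}$-orbit of $w$. Lemma 3.2 carries it to an interval $J\ni z$ that is also independent over $Z'$.

By Corollary 3.1, for $h\in H_{Z''}$ we can write
$$hz=\varphi(hz',hw),$$
where $\varphi$ is continuous on a neighborhood of $(z',w)$. It is injective in each argument, because over $Z''$ any two of $z,z',w$ determine the third.

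Choose three distinct points $w_j$ near $w$. Then choose three distinct points $z'_i$ so close to $z'$ that the nine values $\varphi(z'_i,w_j)$ are distinct and lie in $J$. These nine points are independent over $Z''$. But they lie in the closure of $Z''$ and six points, a contradiction.

*Step 2.* Let $\tau$ range over the equivariant homeomorphisms from the orbit containing $I$ onto orbits. The intervals $\tau(I)$ consist exactly of the twins of points of $I$. They are pairwise disjoint: if $\tau(w)=\tau'(w')$, then $w=w'$ by independence, and $\tau=\tau'$ by equivariance.

Define $\hat f\in\mathbb G$ to be $\tau f\tau^{-1}$ on each $\tau(I)$ and the identity elsewhere. Take increasing finite sets $W_j$ with dense union in $I$. Take increasing finite sets $Z_j$ with dense union in the complement of $\bigcup_\tau\tau(I)$.

By Step 1 and Corollary 3.1, some $h_j\in H_{Z_j}$ equals $f$ on $W_j$. By equivariance it equals $\hat f$ on every $\tau(W_j)$. Thus $h_j\to\hat f$ on a dense set, and by monotonicity everywhere. Since $H$ is closed, $\hat f\in H$. ∎

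The next lemma shows that two nonparametric biases can cancel in the pretreatment data.

**Lemma 3.5** (Offsetting biases). *Let $L'$ be the union of the lines of a nonempty set of strata. Suppose that each of these lines has a point that lies in a flexible interval and has finitely many twins in $L'$. Then some $h\in H$ has the following properties:*

*(a) it moves a point of $L'$, and it moves only twins of points of $L'$;*

*(b) it has infinitely many fixed points on every line of $L$;*

*(c) in each of these strata, it fixes some distribution function.*

*Proof.* Say that an increasing homeomorphism of an interval has *Cantor type* if there is a compact Cantor set with two properties. First, the map is the identity on that set and on its two outer gaps. Second, each inner gap is fixed pointwise, moved strictly up, or moved strictly down, and all three kinds occur between any two gaps.

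Any two maps of Cantor type are conjugate by an increasing homeomorphism. Indeed, a back-and-forth construction matches their gaps in order and in kind. The maps are conjugate on matched gaps, and these conjugacies extend continuously to the Cantor sets. Cantor type is also preserved by reversing orientation and by placing finitely many such maps side by side.

Take the given points and keep one from each twin class. Choose flexible intervals $I$ around them so small that the finitely many intervals $\tau(I)$ lying in $L'$ have disjoint compact closures. Then no point of $L$ has twins in two of the chosen intervals.

Apply Lemma 3.4 to a map of Cantor type on each chosen interval, and let $h$ be the product. Properties (a) and (b) are immediate. On every line of $L'$ the map $h$ has Cantor type. So in each of these strata $\kappa_s=F_s\circ\gamma_s\circ F_s^{-1}$ for some $F_s\in\mathcal F$, which is (c). ∎

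## 4 Proof of the classification

From now on $H=N$ is exact.

### 4.1 Two consequences of fitting all data

**Lemma 4.1** (Order condition). *For each $s$, select $m_s$ points in each of the two lines of stratum $s$. The set of selected points has rank at least $m=\sum_sm_s$.*

*Proof.* Pair the points of each stratum in increasing order, obtaining pairs $(y_i,p_i)$ for $i\le m$. I suppress the stratum index. Choose a continuous family $F^u\in\mathcal X$, for $u\in[-\varepsilon,\varepsilon]^m$, with $F^u(y_i)=p_i+u_i$. Let $n_u\in N$ solve $n_uF^u=F^0$. By Lemma 2.1, $n_u$ is continuous in $u$.

Define $\Psi:N\to\mathbb R^m$ by $\Psi_i(n)=F^0(ny_i)-np_i$. Then
$$\Psi_i(n_u)=n_u(p_i+u_i)-n_u(p_i),$$
which has the sign of $u_i$.

Suppose the rank is $d<m$. By Corollary 3.1, $\Psi=\chi\circ\pi$, where $\pi$ maps $N$ continuously onto an open subset of $\mathbb R^d$ and $\chi$ is continuous. Approximate $\chi$ by a smooth map on the compact set $\{\pi(n_u)\}$. The image of that map has measure zero in $\mathbb R^m$, so after a small translation it misses the origin.

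We obtain a nowhere vanishing continuous map on the cube whose $i$th component is negative on the face $u_i=-\varepsilon$ and positive on the face $u_i=\varepsilon$. This contradicts the Poincaré–Miranda theorem. ∎

**Lemma 4.2** (No cycles). *There are no distinct strata $s_1,\dots,s_m$, with $m\ge1$, and open orbits $O_i,O_i'$ in the two different lines of $s_i$, such that $O_i'$ is linked to $O_{i+1}$ for every $i$ modulo $m$.*

*Proof.* Suppose otherwise, and let $\tau_i:O_i'\to O_{i+1}$ be equivariant homeomorphisms. For $F\in\mathcal X$, let $f_i$ be $F_{s_i}$ or its inverse, whichever maps the line of $O_i$ to the line of $O'_i$. The return map
$$u_F=\tau_mf_m\cdots\tau_1f_1$$
is defined on an open, possibly empty, subinterval of $O_1$. It satisfies $u_{nF}=nu_Fn^{-1}$. By transitivity, the number of fixed points of $u_F\circ u_F$ does not depend on $F$.

Choose open intervals $J_i$ with compact closure in $O_i$. Choose $F$ so that $\tau_if_i(J_i)=J_{i+1}$ for every $i$. After adjusting $f_1$ on $J_1$, we may assume that $u_F$ is the identity or a reflection on $J_1$. Then $u_F\circ u_F$ has infinitely many fixed points.

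Now identify the line of $O_1$ with $(0,1)$, and let $J$ be the whole domain of this $u_F$. Precomposing $f_1$ with elements of $\mathrm{Homeo}(J)$ turns $u_F$ into any homeomorphism $J\to u_F(J)$ of the same orientation. Choose one that is a polynomial of degree two. Its second iterate has at most four fixed points, a contradiction. ∎

### 4.2 Proof of Theorem 2.1

Call a line *thin* if it contains an infinite set of finite rank, and *thick* otherwise. A thick line has finitely many fixed points. By Lemma 3.3, the intervals they leave are flexible orbits. On residual lines, these points and intervals will be the anchors and pieces.

Fix a finite set $Z_0$ whose closure meets every thin line in an infinite set.

*Step 1: sources and residuals.* I process strata one at a time. Call a point *old* if it lies in $\mathrm{cl}(Z_0)$ or has a twin in the residual line of a processed stratum. If an unprocessed stratum has a line $A$ with infinitely many old points, process it next, with source $A$. Its other line $B$ is the residual.

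I claim that $B$ is thick, and that its pieces are linked neither to each other nor to earlier pieces. Assume this for the strata already processed. Take any $V\subseteq B$ with $v$ points. Let $k$ be the number of twin classes among the points of $V$ that are not old.

Select $V$ and $v$ old points of $A$. Then go through the processed strata in reverse order. In $B_s$, select the finitely many twins of the points selected so far. In $A_s$, select equally many points that were old when $s$ was chosen for processing. Let $m$ be the total number of points selected in these lines $B_s$.

Every selected point lies in the closure of those $m$ points, the set $Z_0$, and $k$ points of $V$. Lemma 4.1 gives $m+v\le m+|Z_0|+k$, that is,
$$k\ge v-|Z_0|. \tag{4.1}$$
Hence $B$ has finitely many old points. It is therefore thick and contains no orbit linked to an earlier piece. If two of its pieces were linked, we could take arbitrarily large sets $V$ with $k\le v/2$, contradicting (4.1). This proves the claim.

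When the procedure stops, the lines of any unprocessed strata are thick and contain no orbit linked to a piece.

*Step 2: the order of the strata.* Define the copies to be the orbits in source lines that are linked to pieces. By Lemma 4.2, the child relation on processed strata has no cycles, including cycles of length one. Renumber these strata so that children come after their parents. Conditions 1 and 2 of Definition 1 now hold for the processed strata.

By Lemma 3.4, $D\subseteq N$. Let $P$ be the closed subgroup of $N$ that fixes the residual lines pointwise. It also fixes the copies pointwise. Every element of $N$ agrees on the residual lines with an element of $D$, so $N=PD$.

*Step 3: pinned strata.* Let $s$ be pinned. There is a chain $s=s_1,\dots,s_m$ in which each stratum is a child of the preceding one and $s_m$ has an anchor. Select that anchor. For each $i<m$, select a point of $B_{s_i}$ and a twin of it in $A_{s_{i+1}}$. These points have rank at most $m-1$.

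If $A_s$ had a fixed point, adding it would give one point in each line of $m$ strata, still with rank at most $m-1$. This contradicts Lemma 4.1. Hence $A_s$ is a single orbit, so it either is a copy or contains none. In particular, a pinned stratum has at most one parent.

Suppose the sources of two pinned strata are copies of the same piece. Their chains, of lengths $m$ and $m'$, are disjoint, because parents are unique and there are no cycles. Add a pair of twins, one in each of the two sources. We obtain one point in each line of $m+m'$ strata, with rank at most $m+m'-1$. This again contradicts Lemma 4.1, so condition 3 holds.

*Step 4: every stratum is processed.* Otherwise, let $L'$ be the union of the lines of the unprocessed strata. It consists of finitely many fixed points and finitely many flexible orbits. Each point has at most one twin in each such orbit, so Lemma 3.5 applies.

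The resulting $h$ belongs to $P$ by (a), and it fixes a point of $\mathcal C$ by (b). Apply Lemma 2.2 to the processed strata. It gives $d\in D$ such that $dh$ fixes a vector of distribution functions for those strata. By (c), $dh$ also fixes one for the unprocessed strata. But $dh$ moves a point of $L'$, contradicting simple transitivity.

All strata are therefore processed. By Lemma 2.2, $P$ acts simply transitively on $\mathcal C$. Thus $N$ is recursive.

*Step 5: the parametric part.* By Fact 1, $P$ is homeomorphic to $\mathcal C$, and hence to a Euclidean space. By Fact 3 it is a connected Lie group. It acts transitively on the source of each root, so Fact 4 applies there.

Suppose the third case of Fact 4 occurs at some root. By Levi's theorem, the Lie algebra of $P$ contains a subalgebra isomorphic to $\mathfrak{sl}_2(\mathbb R)$ that acts nontrivially at that root. This subalgebra is simple. At every root it therefore acts either trivially or as the full projective algebra.

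Let $X$ be its element $\mathrm{diag}(1,-1)$. In the projective case $X$ acts by a hyperbolic vector field, which has infinitely many zeros on the universal cover. So $\exp X$ is a nontrivial element with infinitely many fixed points on the source of every root. It fixes a point of $\mathcal C$, a contradiction.

Only location and location-scale groups remain. Transitivity on $A_s^{(a_s)}$ requires $a_s=1$ for the former and $a_s\le2$ for the latter.

If there is a root, it gives (a). If there is none, $P$ is trivial and $N$ fixes the first source line pointwise, which also gives (a).

If $S=1$, there are no copies. Then $P$ acts faithfully on $A_1$ and simply transitively on $A_1^{(a_1)}$. It is trivial, a location group, or a location-scale group according as $a_1=0$, $1$ or $2$. The source is either the rank line or the outcome line, which gives (b). ∎

## 5 Extensions

### 5.1 Rules without a structural model

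I now drop equation (2.1). A *rule* assigns a prediction $R_{F\to G}(F')\in\mathcal X$ to every $(F,G,F')\in\mathcal X^3$. Inequalities between elements of $\mathcal X$ hold pointwise in every stratum.

**Assumption 5.1** (Properties of the rule).

*(a) $R_{F\to G}(F)=G$. If $G'=R_{F\to G}(F')$, then $R_{F'\to G'}=R_{F\to G}$.*

*(b) $R_{F\to F}$ is the identity, and $R_{G\to E}\circ R_{F\to G}=R_{F\to E}$.*

*(c) If $F'\le F$, then $R_{F\to G}(F')\le G$.*

*(d) The prediction is continuous in $(F,G,F')$.*

Part (a) lets any untreated period that conforms to the rule serve as the base period. Part (b) says that comparing two clusters through a third changes nothing. Part (c) says that if the control improves in the sense of first-order dominance, so does the treated counterfactual.

**Theorem 5.1** (Representation). *A rule satisfies Assumption 5.1 if and only if there is a recursive group $N$ such that $R_{F\to G}$ is the element of $N$ taking $F$ to $G$.*

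The proof recovers points from an order, in the manner of Kaplansky [1947].

*Proof.* Sufficiency follows from Proposition 2.1 and Lemma 2.1.

For necessity, (a) allows each map $R_{F\to G}$ to be written with any prescribed base point. Together with (b), this makes these maps a simply transitive group on $\mathcal X$. By (a) and (c), each member $T$ preserves order, and so does its inverse. It suffices to show that $T\in\mathbb G$. The group is then a model satisfying Assumptions 2.1–2.3, and Theorem 2.1 applies.

*Step 1: extension to regions.* Let $\Pi$ be the disjoint union of $S$ rectangles $\mathbb R\times(0,1)$. Within a rectangle, write $(y',p')\preceq(y,p)$ if $y'\ge y$ and $p'\le p$. Let $V_F$ be the open region below the graphs of $F$, and let $Q_z$ be the interior of $\{z':z'\preceq z\}$. Let $\mathcal V$ consist of the open down-sets that lie between two regions of the form $V_F$.

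Each $V\in\mathcal V$ is the union of the regions $V_F$ it contains, since a distribution function can be raised inside a quadrant contained in $V$. Also, for a nonempty family $(F^i)$ that is bounded above, $V_F\subseteq\bigcup_iV_{F^i}$ if and only if $F$ lies below every upper bound of the family. Indeed, if $z\in V_F$ is outside the union, an upper bound can be lowered inside $\{z':z'\succeq z\}$ until it no longer dominates $F$. These two observations show that $T$ extends to an order automorphism of $\mathcal V$.

*Step 2: recovery of points.* Fix $F$. Call $V\supsetneq V_F$ *irreducible* if it is not the union of two smaller members of $\mathcal V$ containing $V_F$. For $z$ strictly above the graph of $F$, the set $V_F\cup Q_z$ is irreducible. One of two down-sets covering it must contain points of $Q_z$ tending to $z$, and hence all of $Q_z$.

Conversely, let $V$ be irreducible, and let $W$ be its part strictly above the graph. Any two points $w,w'\in W$ have a common upper bound in $W$. Otherwise $V$ would be the union of $V\setminus\{z:z\succeq w\}$ and $V\setminus\{z:z\succeq w'\}$. The part of $W$ above any one of its points is relatively compact, since $V$ lies below a graph. Thus $W$ has a supremum $z$, and $V=V_F\cup Q_z$.

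It follows that $T(V_F\cup Q_z)=V_{TF}\cup Q_{t(z)}$ for a unique point $t(z)$. This point does not depend on $F$: compare two choices with their minimum and use that $T$ preserves unions. The map $t$ is an order automorphism of $\Pi$. It takes the region strictly above the graph of $F$ to the region strictly above the graph of $TF$.

The map $t$ permutes the rectangles. Two distinct points of a rectangle share a coordinate exactly when they are comparable and the order interval between them is a chain. So $t$ takes lines parallel to an axis to such lines. It therefore acts on each rectangle coordinatewise by monotone homeomorphisms, possibly exchanging the axes, and it takes graphs to graphs.

*Step 3: no permutations or exchanges.* Fix $F$, and let $t_G$ be the point map of $R_{F\to G}$. Given $z$, choose two elements of $\mathcal X$ whose graphs meet only at $z$ and cross there. Their images meet only at $t_G(z)$ and cross there. A crossing persists under small uniform perturbations, so (d) makes $t_G(z)$ continuous in $G$.

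The permutation of rectangles and the exchanges of axes are therefore locally constant in $G$. They are trivial at $G=F$, and $\mathcal X$ is connected. Hence $R_{F\to G}\in\mathbb G$. ∎

**Remark 5.1.** Assumption 5.1 does not require dominance between the two clusters to persist over time. For $S=1$, adding that requirement leads to the setting of Darnel et al. [1995], which leaves only the two pure types. A mixed model must allow the clusters' distributions to lose their ordering, as they can when the two biases pull in opposite directions.

### 5.2 Models with testable restrictions

Part of the conclusion survives without Assumption 2.1.

**Proposition 5.1** (Overidentified models). *Suppose that the gaps form a closed, connected and locally connected subgroup of $\mathbb G$, and that Assumption 2.2 holds. Then there is a line on which every point of every flexible interval has infinitely many twins.*

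*Proof.* Otherwise Lemma 3.5 applies with $L'=L$. It produces a nontrivial gap that fixes some $F\in\mathcal X$. By faithfulness, this contradicts Assumption 2.2. ∎

Thus some bias is either nonparametric on no interval, or its values on such intervals are repeated at infinitely many other points. The second alternative does occur. For $S=1$, let $\gamma$ commute with $y\mapsto y+1$, and let $\kappa$ be the identity outside $[1/3,2/3]$. A nontrivial map of the first kind is never conjugate to one of the second, so the counterfactual is identified.

## 6 Conclusion

Under Assumptions 2.1–2.3, one pretreatment period can remove selection and technological bias together, but only in the recursive models of Definition 1. With one stratum, one bias must be given at most two parameters, and each parameter requires a point at which the other bias vanishes. More strata allow a nonparametric bias to be learned in one place and removed in another. They do not remove the need for a stratum in which one bias is tightly restricted.

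The results concern continuous outcomes, one pretreatment period, and marginal distributions within strata. They do not cover discrete outcomes or the information in additional periods. Nor do they cover methods that use the joint distribution of several outcomes, such as those of Arkhangelsky [2017] and Torous et al. [2024].
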